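# The price of mirror symmetry in faulty neural networks solving arbitrary tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complex tasks have long been suspected of pushing brains away from mirror symmetry. Mathematical support for this idea comes from models that fix the architecture and the form of redundancy in advance. Here we optimize over all layered recurrent networks of threshold neurons, for an arbitrary mirror-invariant task. Neurons and synapses fail independently, silently, and for the length of a trial, leaving a synapse usable with probability $p<1$. We take the limit of large networks with comparatively few sensors and effectors. A neuron costs between polylogarithmically and subpolynomially many synapses, and time is not charged. We prove that, to leading order, failures and symmetry only rescale prices. A reliable synapse is worth exactly $1/p$ faulty ones, or $2/[p(2-p)]$ if the network must be symmetric. The price of working memory does not depend on symmetry. Hence a bilateral network is asymptotically optimal if and only if some asymptotically optimal network spends a vanishing share of the available benefit on synapses. When whole hemispheres can also be lost, we derive the morphospace of every all-or-nothing task, with an exact threshold of complexity between duplication and complete lateralization.

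## I. Introduction

Left-right differences in the nervous system are found throughout the animal kingdom [1]. One classical explanation is economy: a brain that stops duplicating its circuits has room for more of them [2]. Another is the delay of signals that cross between hemispheres [3]. Against both stands reliability, since a second copy of a circuit can cover for the first.

Seoane [4] turned this conflict into an optimization problem. In that model a task needs $K$ modules, each present as a left and a right unit that fail with some probability. Engaging both units buys reliability at a cost. The optima are fully bilateral, fully lateralized, or absent, and raising $K$ can move a circuit between these phases. The questions behind the model are broader. Does complexity by itself break mirror symmetry? Past what threshold? What could bring the symmetry back?

A model with prescribed modules cannot settle these questions in general. It covers one family of tasks, and it offers copying as the only defense against failure. A general answer has to compare the best symmetric network with the best unrestricted one, although for almost no concrete task do we know either. Recent work computes an exact price of symmetry for rank-limited bilinear predictors [5], where both optima are explicit and components do not fail.

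The theory of reliable computation, begun by von Neumann [6], offers better defenses than copying. Winograd and Cowan distributed error-correcting codes over modules [7]. Pippenger showed that constant redundancy suffices for almost all Boolean functions [8], and Uhlig that this constant approaches one as the noise vanishes [9]. Gács [10] and Spielman [11] protected general computations by trading time for hardware. These works face harsher noise than we do. They bound the redundancy, but do not determine it task by task at a fixed error rate.

In this paper we determine the exact redundancy and the exact price of mirror symmetry for every mirror-invariant task, without finding the optimal networks. We assume silent failures that last for a trial, free time, and the asymptotic regime of Eq. (2) below. The method is to rebuild whatever survives of a network as a stored program, at exactly the cost of the surviving parts.

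Several ingredients are borrowed. Storing a table by wiring into a pool of precomputed functions is Lupanov's method [12]. The logarithmic information carried by a choice of synaptic partner is familiar in neuroscience [13]. We also use Reed–Solomon codes [14], the idea of storing data around defective cells [15], and random leader election [16].

Sec. II A sets up the model and Sec. II B states the rebuilding theorem. Sec. II C derives the price of symmetry, and Sec. II D shows that only one kind of complexity pays it. Sec. II E adds the loss of whole hemispheres. All proofs are in the appendices.

## II. Results

### A. Networks, tasks, and costs

Consider an organism with $n$ binary *sensors* and $n$ binary *effectors* on each side. Its *neurons* occupy sites that come in mirror pairs, one in each hemisphere. A site may be empty. Each pair of sites belongs to a layer, and the effectors form a last layer of their own.

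A *synapse* has sign $+1$ or $-1$ and runs from a sensor or neuron to a neuron or effector. Parallel synapses, feedback to earlier layers, and synapses from a neuron to itself are allowed. We exclude only synapses from sensors straight to effectors, and synapses between distinct neurons of one layer.

Neurons and effectors have integer thresholds and start inactive. In one *step*, one layer is updated. Each of its nodes becomes active exactly when the signed count of its synapses from active nodes reaches its threshold, and it keeps this state until its next update. A *sweep* updates all layers in order, and sweeps repeat forever.

A stimulus stays on the sensors until a sweep ends with some effector active. The effector pattern is then recorded as a response, and the next stimulus is presented. The *behavior* of the network is the resulting map from stimulus sequences to response sequences.

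A *task* is any function $\Phi$ from behaviors to $[0,1]$ that is unchanged when left and right are exchanged in both stimuli and responses. It might score accuracy on some distribution of stimuli, or demand one exact computation.

At the start of a trial each neuron fails with probability $\zeta$ and each synapse with probability $\varepsilon$. Failed parts are removed for that trial. Sensors and effectors do not fail. To keep synapses equally fragile, a synaptic end attached to a sensor or effector fails on its own with probability $\zeta$. All these events are independent. A synapse between two distinct nodes thus survives with probability
$$p=(1-\varepsilon)(1-\zeta)^2 .$$

Let a synapse cost $1$, a neuron cost $a$, and perfect performance be worth $M$. A network with $W$ synapses and $N$ neurons has *cost* $W+aN$ and utility
$$\rho=M\,\mathbb E[\Phi]-W-aN. \tag{1}$$
We fix $\varepsilon,\zeta\in[0,1)$ and work in the regime
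$$M\to\infty,\qquad \log^7M\le a\le M^{o(1)},\qquad n\le \frac{M}{a\log^2M}. \tag{2}$$
Logarithms are binary. The task may change arbitrarily with $M$.

A network is *lateralized* if all its neurons lie in one hemisphere. It is *bilateral* if the mirror preserves its neurons, thresholds, and signed synapses. To measure partial symmetry, let $v$ be the largest number of disjoint pairs of synapses whose ends are mirror images of each other. Lateralized networks have $v=0$ and bilateral ones have $v=W/2$.

### B. Rebuilding any network from faulty parts

Call an ordered pair of nodes a *link* if some synapse joins them. Let $I(D)$ be the number of links of a network $D$, where a link and its mirror image count only once.

**Theorem 1.** *Fix $\varepsilon,\zeta\in[0,1)$ and $0<\gamma<1$. There is a constant $k$ such that the following holds in regime (2) for all large $M$. Let $D$ be any network with $N$ neurons and cost at most $2M$, run without failures.*

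*(i) Some lateralized network with at most*
$$\frac{I(D)}{p}+\gamma M\ \text{ synapses}\qquad\text{and}\qquad \frac{N}{1-\zeta}+\frac{\gamma M}{a}\ \text{ neurons}$$
*has, under failures, exactly the behavior of $D$ with probability at least $1-\gamma$.*

*(ii) If $p<1$, some bilateral network with at most*
$$\frac{2I(D)}{p(2-p)}+\gamma M\ \text{ synapses},$$
*and the same bound on neurons, has the behavior of $D$ or its mirror image with probability at least $1-\gamma$.*

*Both networks take at most $(a\log M)^k$ steps per step of $D$.*

The construction is in App. A. The wiring diagram of $D$ takes about $\log M$ bits per link. We store it in erasure-coded form, so that each surviving synapse of the new network returns about $\log M$ bits. Each surviving neuron holds one bit of the state of $D$. A controller of negligible cost does the rest.

### C. Charting the price of symmetry for arbitrary tasks

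Let $U$, $U_{\rm lat}$, and $U_{\rm bil}$ be the largest utilities of arbitrary, lateralized, and bilateral networks. We compare them with a problem that has no failures and no symmetry constraint, but has altered prices:
$$U_0(s)=\max_D\Big[M\Phi(D)-sW(D)-\frac{aN(D)}{1-\zeta}\Big]. \tag{3}$$
Here $\Phi(D)$ scores the failure-free behavior of $D$. The two relevant prices of a synapse are
$$s_{\rm lat}=\frac1p,\qquad s_{\rm bil}=\frac{2}{p(2-p)}. \tag{4}$$

**Theorem 2.** *Let $p<1$. In regime (2), uniformly over all tasks,*
$$U=U_{\rm lat}+o(M)=U_0(s_{\rm lat})+o(M),\qquad U_{\rm bil}=U_0(s_{\rm bil})+o(M). \tag{5}$$
*Moreover, every network satisfies*
$$\rho\le U-p\,v+o(M). \tag{6}$$

Eq. (6) says that each mirror pair wastes $p$ synapses, whatever the network computes. With probability $p^2$ both members of the pair survive, and the second then adds almost nothing to the description of the network. That lost capacity is worth $p^2s_{\rm lat}=p$. In particular, a nearly optimal network with $W$ of order $M$ has only a vanishing fraction of its synapses in mirror pairs.

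**Corollary 3.** *Let $p<1$, and take any sequence of tasks in regime (2). Then $U_{\rm bil}=U-o(M)$ if and only if there are networks with $\rho=U-o(M)$ and $W=o(M)$.*

Both results are proved in App. B. Symmetry raises the price of a synapse by the factor
$$\frac{s_{\rm bil}}{s_{\rm lat}}=\frac{2}{2-p}. \tag{7}$$
This factor tends to $2$ for reliable parts, as the classical argument from economy suggests [2]. Failures reduce it, but no failure rate makes it favor symmetry.

### D. Two kinds of complexity

For an *all-or-nothing* task, with $\Phi\in\{0,1\}$, define its complexity at price $s$ as
$$C(s)=\min_{D:\ \Phi(D)=1}\Big[sW(D)+\frac{aN(D)}{1-\zeta}\Big]. \tag{8}$$
Then $U_0(s)=\max\{0,M-C(s)\}$. By Theorem 2, when the task is worth solving, $C(s_{\rm lat})$ and $C(s_{\rm bil})$ are what it costs to solve it without and with symmetry. Their ratio lies between $1$ and $2/(2-p)$, and both ends occur.

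**Proposition 4.** *Let $p<1$ and assume (2).*

*(i) Let the task be to report a binary label of the first stimulus, given by a table on the $K=2^{2n-1}+2^{n-1}$ stimuli modulo reflection. Take $M=2s_{\rm bil}K/\log K$. For all but a vanishing fraction of tables, $C(s_{\rm bil})/C(s_{\rm lat})\to 2/(2-p)$.*

*(ii) Let the task be to answer each bit of a stream with the bit shown $S$ stimuli earlier. Take $M=2aS/(1-\zeta)$. Then $C(s_{\rm bil})/C(s_{\rm lat})\to1$.*

In both tasks, bits are represented by two fixed nonzero symmetric patterns. The proof is in App. C.

An arbitrarily expensive task can therefore leave a bilateral network asymptotically optimal. This happens when the expense goes into working memory, because two identically wired hemispheres can hold different states. Stored knowledge resides in the wiring, and there symmetry forces repetition.

### E. Evolutionary paths when a hemisphere can be lost

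Now suppose that each hemisphere also loses all its neurons with probability $\lambda$, independently of everything else. The cost *of a hemisphere* counts its neurons and the synapses that touch no neuron of the other side.

**Theorem 5.** *Let $p<1$ and $0<\lambda<1$. Take any sequence of all-or-nothing tasks in regime (2) with $C(s_{\rm lat})/M\to x\in(0,\infty)$. The largest utility, divided by $M$, tends to*
$$\max\{0,\ 1-\lambda-x,\ 1-\lambda^2-2x\}. \tag{9}$$
*All networks within $o(M)$ of the largest utility have the following form.*

- **Ø.** *If $x>1-\lambda$, their cost is $o(M)$.*
- **L.** *If $\lambda(1-\lambda)<x<1-\lambda$, their cost is $(x+o(1))M$, and all but $o(M)$ of it lies in one hemisphere.*
- **B.** *If $x<\lambda(1-\lambda)$, each hemisphere costs $(x+o(1))M$ and solves the task alone with probability $1-o(1)$. Some exactly bilateral network is among them.*

The proof is in App. D. The boundaries are those of the map for simple tasks in [4], with the error rate read as $\lambda$, the running cost as $C(s_{\rm lat})$, and no coordination cost. Here they emerge from a competition among all networks, including those that split the task between hemispheres or code across them.

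The threshold of complexity is
$$C(s_{\rm lat})=\lambda(1-\lambda)M. \tag{10}$$
A task that grows more complex at fixed benefit follows the path **B→L→Ø**. Symmetry can return, along **L→B**, when the benefit grows faster than the complexity.

## III. Discussion

Within this model, the three questions of the Introduction have precise answers. Complexity breaks mirror symmetry exactly when every nearly optimal solution spends appreciably on synapses. For all-or-nothing tasks, the risk of losing a hemisphere can restore the symmetry, and Eq. (10) says when. Neither conclusion needs a cost for communication between the sides.

The results suggest some readings of real systems, which remain hypotheses.

- **Language** and other functions rich in stored knowledge should feel a stronger pressure to lateralize than functions that mostly buffer information.
- **Diffuse and massive damage** play different roles. Against scattered failures, mirror copies never improve on coding to leading order. They pay off against failures that take out a whole side.
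- **Aging**, if it lowers $p$, raises $C(s_{\rm lat})$ and moves a task towards the lateralized phase. This agrees with the trend proposed in [4].

The theory has clear limits. It is asymptotic, and the requirement $a\ge\log^7M$ is far from numerically realistic. Our networks witness what is possible; we do not claim that development or learning can find them. We have not treated spontaneous firing, or noise that changes within a trial. Finally, the rebuilding is slower than the original by a factor $(a\log M)^{O(1)}$. App. E allows mild penalties on time, but the price of symmetry for arbitrary tasks under a hard deadline remains open.

## Appendix A: Construction of the rebuilt networks

We prove Theorem 1 with $O(\gamma M)$ in place of $\gamma M$, for small $\gamma$, which suffices. Constants in $O(\gamma)$ and $O(\gamma M)$ depend only on $\varepsilon,\zeta$. Other constants may also depend on $\gamma$.

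Put $L=\lceil\log M\rceil$. By "polylog" we mean $O(L^c)$ for an absolute constant $c$. For a large absolute constant $k_0$, set
$$t=\lceil aL^{k_0}\rceil,\qquad q=\text{the least power of two}\ge t^{1/\gamma},\qquad R=qt.$$
Then $R=(aL)^{O(1)}=M^{o(1)}$ and $\log R\le(1+\gamma)\log q$.

### 1. Protecting a small amount of logic

We first design a *blueprint* whose neurons are *gates* or *bare neurons*. Gates have no synapses onto themselves. Except for the comparators of Sec. A 4, they compute constants, copies, NOT, or two-input AND and OR. Any clocked Boolean circuit can be built from them. Gates are placed in layers by depth, registers feed back from a later layer, and one sweep is one clock cycle.

Some bare neurons are *detectors*. A detector has threshold $1$ and receives only excitatory synapses from bare neurons. These synapses are installed as they are. All other synapses of the blueprint are called *protected*. Every node other than a detector will receive at most $5$ synapses from gates, and at most $F=\Theta(L^2)$ from bare neurons and sensors.

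**Lemma A1.** *Such a blueprint can be built with $O(L)$ neurons per gate and $O(L^6)$ synapses per protected synapse. With probability $1-o(1)$, the result behaves as the blueprint does when only bare neurons and synapses onto detectors fail. A bilateral blueprint gives a bilateral network.*

*Proof.* Replace each gate by $g=c_1L$ copies and put $\mu=2c_1F^2L$, where $c_1$ is a large integer. For each protected synapse and each copy of its target, install a bundle of $O(\mu)$ synapses of the same sign. If the source is a gate, spread the bundle evenly over its copies.

Choose the size of the bundle so that the expected number of survivors is $\mu+O(g)$. This expectation is conditioned on the target being alive, and on the source being alive if it is bare. Replace the target's threshold $\theta$ by $(\theta-\tfrac12)\mu$.

If the source is a gate, the number of survivors is a sum of $g$ independent terms of size $O(\mu/g)$. By Hoeffding's inequality it lies within $\mu/50$ of $\mu$, except with probability $M^{-10}$. Otherwise it is a sum of $O(\mu)$ independent bits, and lies within $\mu/(10F)$ of $\mu$ with the same guarantee. Our blueprints give fewer than $M^2$ bundles, so all these bounds hold together with probability $1-o(1)$.

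Suppose that all live copies agree with the blueprint so far. The input to a live target then differs from $\mu$ times its blueprint input by at most $5\mu/50+\mu/10<\mu/2$. Its update is therefore correct. Induction on the steps finishes the proof. ∎

We will keep to the following budget:
$$O\!\Big(\frac{M}{aL^2}\Big)\ \text{gates},\qquad O\!\Big(\frac Ma\Big)\ \text{protected synapses}. \tag{A1}$$
Since $a\ge\log^7M$, these parts have total cost $O(M/L)=o(M)$.

### 2. Describing the network $D$

Discard the empty layers of $D$ and the pairs of sites that are both empty. Give each remaining site, sensor, and effector an $L$-bit name whose last bit is its side. The *node table* lists the name, layer, and threshold of every node. Thresholds can be clipped to $[-2M,2M+1]$, so this table has $O((N+n)L)=O(M)$ bits.

Write $\bar y$ for the mirror image of $y$. Each class counted by $I(D)$ has the form $\{y\to z,\ \bar y\to\bar z\}$ with $z$ on the left. Describe it by a *record* holding the name of $y$ and the signed synapse counts of the two links. An absent link has count zero. Split records as needed so that all counts lie in $[-L,L]$. This leaves at most $I(D)+2M/L$ records, each of $L+O(\log L)$ bits.

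The *link table* groups records with the same $z$ into packets of $L$ records, headed by the name of $z$. Filling incomplete packets with zero records costs $O((N+n)L^2)=O(M)$ bits.

Cut the packets, the neurons, the sensors, and the effectors each into $R$ equal parts, padding if necessary. *Page* $r$ consists of the $r$-th parts. The total length of the pages is
$$H\le\big(I(D)+o(M)\big)\log M. \tag{A2}$$

### 3. A read-only memory made of synapses

**Lemma A2.** *Any $R$ equal pages of total length $H=O(ML)$ can be stored in a feedforward blueprint of polylog depth that returns page $r$ on input $r$. With probability $1-o(1)$ it does so for every $r$. It uses at most*
$$(1+O(\gamma))\frac{H}{p\log M}+o(M)$$
*synapses onto detectors. It has $O(M/(aL^2))$ gates, bare neurons, and protected synapses.*

*Proof.* Use a Reed–Solomon code over $\mathbb F_q$ of length $L^2$ and dimension $\kappa=\lfloor(1-\gamma)pL^2\rfloor$. Its codewords are evaluations of polynomials of degree less than $\kappa$. Any $\kappa$ symbols determine the codeword by interpolation, which takes polylog gates.

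Encode each page as a sequence of codewords, with $B$ symbols in all. Let $z(r,b)$ be symbol $b$ of page $r$. Then
$$BR\le(1+O(\gamma))\frac{H}{p\log q}+M^{o(1)}.$$

Put $j=\lfloor(1-\gamma)\log M/\log(R+1)\rfloor$. Since $R=M^{o(1)}$, we have $j\to\infty$, and hence $j\log q\ge(1-O(\gamma))\log M$.

A *pool* has one bare neuron for each nonempty set of at most $j$ page numbers. Gates activate this neuron exactly when the requested page belongs to its set. A pool has at most $(R+1)^j\le M^{1-\gamma}$ neurons. Build a separate pool for each of the $L^2$ positions in a codeword.

For each $b\le B$ and each $z\in\mathbb F_q$, create a detector $(b,z)$. Divide $\{r:z(r,b)=z\}$ into sets of size $j$, with at most one smaller set left over. For each of these sets, give the detector one synapse from the corresponding neuron in the pool for the position of $b$. This takes at most $BR/j+Bq$ synapses. Since $Bq=BR/t=O(ML/t)=o(M)$, the count is as claimed.

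Now request page $r$. Among all synapses onto the detectors $(b,\cdot)$, exactly one is driven, and it leads to $(b,z(r,b))$. That detector fires if the synapse and its two ends survive, which has probability $p$. Otherwise none of these detectors fires. Each symbol is thus either read correctly or visibly erased.

Different positions of one codeword use different pools and different detectors, so their erasures are independent. The probability that fewer than $\kappa$ symbols arrive is at most $\exp(-2\gamma^2p^2L^2)$. A union bound covers all $O(ML)$ codewords.

The pools need $M^{1-\gamma+o(1)}$ gates and bare neurons. The detectors and decoders need $(M/t)\cdot$polylog. Both amounts are $O(M/(aL^2))$ when $k_0$ is large. ∎

### 4. A working memory made of neurons

We cannot afford a gate for each bit of the state of $D$. We therefore read bits indirectly, by counting.

**Lemma A3.** *There is a rewritable memory for $R$ pages of $\lceil N/R\rceil$ bits, initially zero, that uses $(1+O(\gamma))N/(1-\zeta)+M^{o(1)}$ bare neurons and respects (A1). With probability $1-o(1)$, any page can be read or rewritten, any number of times, in polylog cycles per access.*

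*Proof.* A *cell* is a bare neuron whose state $y$ is updated to $1$ exactly when
$$2y+\mathit{select}+\mathit{data}-3\,\mathit{clear}\ge2 .$$
The three named inputs come from gates, and *select* and *clear* are never on together. With both off, the cell keeps its state. With *clear* on, it becomes $0$. With *select* on, it becomes $y\vee\mathit{data}$. A failed cell stays at $0$.

Arrange the cells in groups of $L^2$. Each group stores $\lfloor(1-\gamma)(1-\zeta)L^2\rfloor$ bits, in its first live cells. By Hoeffding's inequality and a union bound, all groups have enough live cells with probability $1-o(1)$. Give every page the same number of groups, as few as suffice. The total number of groups is $G=O(N/L^2+R)$.

The $i$-th cells of all groups of one page share their *select* and *clear* lines. The cells of a group share one *data* line, which also serves the corresponding groups of the other pages.

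Add $\lceil4L^2/(1-\zeta)\rceil$ bare *reference* neurons, each copying its own control line. With probability $1-o(1)$, more than $L^2$ of them are alive. Give each group one *comparator*, a gate that is active when the group has at least as many active cells as there are active references.

To *measure* a group, switch the references on cumulatively and note when its comparator turns off. If the group has $c$ active cells, this happens at the $(c+1)$-th live reference. The result is therefore a strictly increasing function of $c$.

To read a cell, measure its group, clear the cell, and measure again. The results differ exactly when the cell held a $1$. Read all cells of the group in this way, then set them all to $1$ and read them again. The second reading identifies the live cells, and hence the stored bits. Finally write the old or the new bits into the first live cells. All groups of a page are handled in parallel.

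The comparators and the circuit that selects a page's comparators use $O(G)$ gates. The remaining logic uses $(G/R+R)\cdot$polylog gates. The cells and comparators receive $O(GL^2)$ synapses. Since $N\le2M/a$, this respects (A1). ∎

### 5. The controller

Store the two tables by Lemma A2 and the states of the neurons of $D$ by Lemma A3. Keep the states of its effectors in registers. These registers, and the circuits that select a page of sensors or effectors, take $O(n+R)$ gates.

To update one layer of $D$, the controller does the following for each page $P$ of nodes.

1. It sets one accumulator to zero for each node of $P$.
2. It loops over all pages $Q$ of nodes and all pages of the link table. It expands each record into two triples (source, target, signed count). Whenever the source is an active node of $Q$ and the target lies in $P$, it adds the count to the target's accumulator.
3. For the nodes of $P$ in the current layer, it compares accumulators with thresholds and overwrites the states.

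Overwriting in place is correct, because no node reads a different node of its own layer.

A page contains $m=O(M/R)$ nodes and records. One can sort $m$ keys with $O(m\log^2m)$ comparisons in depth $O(\log^2m)$ [17]. One can compute all prefixes of an associative operation with $O(m)$ operations in depth $O(\log m)$ [18].

In step 2, sort the triples together with the nodes of $Q$ by source name. A prefix computation copies each node's state along its run of equal names. Then sort the triples together with the nodes of $P$ by target name, sum along runs, and sort back. This takes $m\cdot$polylog gates and polylog depth, within (A1).

The controller keeps the real effectors silent, except in the last cycle of each simulated sweep. In that cycle it displays the effector states of $D$. Responses and changes of stimulus therefore occur exactly as they do for $D$. One simulated step takes $R^3\cdot\text{polylog}=(aL)^{O(1)}$ steps.

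Place everything in the left hemisphere. Eq. (A2) and Lemmas A1–A3 give the counts in Theorem 1(i). Note that $\varepsilon=\zeta=0$ is allowed, and the simulation is then correct with certainty.

### 6. The bilateral version

Build two mirror-image controllers and two mirror-image read-only memories holding the same data. Build just one working memory, with half the groups of each page on each side and a set of references on each side. Each controller regards its own side as the first half.

Since $0<p<1$, the failures can choose a leader. On each side place $L^2$ detectors, each fed by a single synapse from its own always-active bare neuron. The two sides obtain independent strings of Bernoulli($p$) bits, which differ with probability $1-o(1)$.

Each controller reads both strings in its first layers. It enables its outputs only if its own string is lexicographically larger. Every control line of the memories, and every effector, takes the OR of the two controllers' outputs. The blueprint is bilateral, and exactly one controller acts. If the right one wins, it produces the mirror image of the behavior of $D$.

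The leader requests each page from both read-only memories and takes the OR of corresponding detectors before decoding. A symbol now arrives with probability $1-(1-p)^2=p(2-p)$. Lemma A2 therefore holds with $p(2-p)$ in place of $p$, for each of the two copies. This proves Theorem 1(ii). ∎

## Appendix B: Maxima of the utility for arbitrary tasks

The empty network has nonnegative utility. All the maxima are therefore attained at cost at most $M$, where only finitely many networks are distinct.

**Lower bounds.** Apply Theorem 1 to a maximizer $D$ of Eq. (3), using $I(D)\le W(D)$ and the mirror invariance of $\Phi$. Since $\gamma$ is arbitrary,
$$U_{\rm lat}\ge U_0(s_{\rm lat})-o(M),\qquad U_{\rm bil}\ge U_0(s_{\rm bil})-o(M). \tag{B1}$$

**Upper bounds.** Take a network of cost at most $2M$, with parameters $W,N,v$. Let $D$ be the random network left after the failures. Then $\mathbb E\,N(D)=(1-\zeta)N$.

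Links from a neuron to itself contribute at most $N$ to $I(D)$. Among the other synapses, an unpaired one survives with probability $p$. The two members of a mirror pair share no neuron, because mirror partners lie in one layer and cannot be joined. At least one member therefore survives with probability $2p-p^2$, and together they contribute at most $1$ to $I(D)$. Hence
$$\mathbb E\,I(D)\le pW-p^2v+N. \tag{B2}$$

Fix $s\in\{s_{\rm lat},s_{\rm bil}\}$. For each outcome $D$, apply Theorem 1(i) with both failure rates set to zero. This gives a failure-free network with the same behavior, at most $I(D)+o(M)$ synapses, and at most $N(D)+o(M/a)$ neurons. By the definition of $U_0$,
$$M\Phi(D)-sI(D)-\frac{aN(D)}{1-\zeta}\le U_0(s)+o(M). \tag{B3}$$
The error term is uniform in $D$ and $\Phi$. Take expectations, and use (B2) and $N=o(M)$:
$$M\,\mathbb E[\Phi]-s\,(pW-p^2v)-aN\le U_0(s)+o(M). \tag{B4}$$

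With $s=s_{\rm lat}$, the left side is $\rho+pv$. With $s=s_{\rm bil}$ and $v=W/2$, it is $\rho$. Together with (B1) and $U_{\rm lat}\le U$, this proves Eq. (5). It also proves Eq. (6) for networks of cost at most $2M$. For costlier networks, $pv\le W/2$ gives $\rho+pv<0\le U$. This proves Theorem 2. ∎

The gain in Eq. (6) needs only the slowdown of Theorem 1. Choose an outcome $D$ for which the left side of (B3), at $s=s_{\rm lat}$, is at least its mean. Rebuilding this $D$ by Theorem 1(i) gives a lateralized network of utility at least $\rho+pv-O(\gamma M)$.

**Proof of Corollary 3.** Suppose that $U_{\rm bil}=U-o(M)$. Eq. (6), applied to the best bilateral network, gives $pW/2=o(M)$ for that network.

Conversely, take a network with $\rho=U-o(M)$ and $W=o(M)$. Eq. (B4) at $s=s_{\rm bil}$ gives $U\le U_0(s_{\rm bil})+o(M)=U_{\rm bil}+o(M)$. ∎

## Appendix C: Stored knowledge and working memory

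Fix $s\in\{s_{\rm lat},s_{\rm bil}\}$.

**Tables.** We use Shannon's counting argument [19]. A network of cost at most $M$ is specified by a source and a sign for each synapse, together with $O(\log M)$ bits per node. There are thus at most $2^{W\log M+O(M)}$ such networks with at most $W$ synapses. Each realizes at most one of the $2^K$ tables. Since $M=O(K/\log K)$, almost all tables have $C(s)\ge(s-o(1))K/\log K$.

For the converse, store the table by Lemma A2 with $p=1$. A circuit of size polynomial in $n$ computes the index of the stimulus modulo reflection. Another $O(K/R)$ gates select the required bit of the returned page. This uses $(1+O(\gamma))K/\log K$ synapses and $o(M/a)$ neurons. Hence $C(s)=(s+o(1))K/\log K$, which proves Proposition 4(i).

**Delayed recall.** The $2^S$ possible histories of $S$ bits must leave the neurons in distinct states, so $N\ge S$. A shift register, updated starting from its oldest entry, solves the task with $S+O(1)$ neurons and $O(S+n)$ synapses. Since $a\to\infty$ and $n=o(M)$, we get $C(s)=(1+o(1))aS/(1-\zeta)$ for both prices. This proves Proposition 4(ii). ∎

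## Appendix D: Maxima of the utility when hemispheres can be lost

We first show that an underfunded network almost never succeeds.

**Lemma D1.** *Fix $\gamma>0$ and an all-or-nothing task. Under the failures of Sec. II A, a network of cost at most $\min\{2M,\ C(s_{\rm lat})-\gamma M\}$ succeeds with probability $o(1)$, uniformly in the task and the network.*

*Proof.* Let $D$ be the surviving network and let $X\ge I(D)$ be its number of links. Then $\mathbb EX\le pW+N$.

Links that share no neuron survive independently, and each link shares a neuron with $O(N+n)$ others. So $\operatorname{Var}X=O(W(N+n))=o(M^2)$. Also $\operatorname{Var}(aN(D))\le a^2N\le2aM=o(M^2)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\frac{I(D)}p+\frac{aN(D)}{1-\zeta}\le W+aN+o(M).$$
Rebuild such a $D$ by Theorem 1(i) with both failure rates zero. The bracket in Eq. (8), at $s=s_{\rm lat}$, is at most $C(s_{\rm lat})-\gamma M+o(M)$ for the result. Hence $\Phi(D)=0$. ∎

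**Proof of Theorem 5.** Nearly optimal networks cost at most $2M$. Pass to a subsequence along which the costs of the two hemispheres and of the whole network, divided by $M$, tend to $y_1$, $y_2$, and $y$. Every synapse touches a neuron, so $y\ge y_1+y_2$.

Apply Lemma D1 to the whole network, to each hemisphere alone, and to the network with no neurons. We obtain
$$\limsup\frac\rho M\le(1-\lambda)^2\,\mathbf 1[y\ge x]+\lambda(1-\lambda)\big(\mathbf 1[y_1\ge x]+\mathbf 1[y_2\ge x]\big)-y. \tag{D1}$$
There are four cases.

| Case | Bound on the right side of (D1) | Equality requires |
|---|---|---|
| $y<x$ | $0$ | $y=0$ |
| $y\ge x$ and $y_1,y_2<x$ | $(1-\lambda)^2-x$ | $y=x$ |
| exactly one $y_i\ge x$ | $1-\lambda-x$ | $y=y_i=x$ |
| $y_1,y_2\ge x$ | $1-\lambda^2-2x$ | $y_1=y_2=x,\ y=2x$ |

The second bound is strictly below the third. Thus (9) is an upper bound.

The empty network attains the first bound. If the third or fourth is positive, then $x<1$, so Theorem 1(i) applies to a minimizer of Eq. (8). The resulting lateralized network attains the third bound.

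For the fourth, take that network together with its mirror image. Enable their outputs by the election of Sec. A 6, and let each effector take the OR of the two sides. A lost hemisphere presents the zero string, so a lone survivor wins with probability $1-o(1)$. This bilateral network succeeds with probability $1-\lambda^2-o(1)$ and costs $(2x+o(1))M$.

In each of the three ranges of $x$, exactly one row of the table is largest. Its equality conditions must hold along every convergent subsequence. Equality in (D1) also forces each success probability whose indicator equals $1$ to tend to $1$. These are the stated forms. ∎

## Appendix E: Generality of the results

**Coordination costs.** In all our constructions, the synapses that cross between hemispheres are protected ones, and they number $o(M)$. A fixed surcharge on such synapses therefore leaves the lower bounds on utility intact, and it cannot invalidate the upper bounds. Theorems 2 and 5 are unchanged.

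**Costs of time.** Let $\Phi$ also depend on the response times. Suppose that, for each fixed $k$, it drops by at most $o(1)$ whenever the responses stay the same and no response time grows by more than a factor $(a\log M)^k$. A penalty proportional to $\log T/\log M$ for a response time $T$, truncated to keep $\Phi\ge0$, is one example. App. B replaces networks only through Theorem 1, so Theorem 2 and Corollary 3 still hold.

**Cheap neurons.** Let $0\le a<\log^7M$ and $n\le M/\log^9M$. Eq. (6) remains true for every network with $W\le M$ and $N\le M/\log^7M$. To see this, repeat the argument that follows the proof of Theorem 2, invoking Theorem 1 with $\log^7M$ in place of $a$.

**More than two copies.** Replace the mirror by a group of fixed order $d$ that acts freely on sites, sensors, and effectors, and preserves the layers and the task. For $p<1$, the best invariant network has utility $U_0(s_d)+o(M)$, where
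$$s_d=\frac{d}{1-(1-p)^d}.$$
In the proof, $I(D)$ counts links modulo the group, and a record holds $d$ signed counts. There are $d$ controllers and $d$ read-only memories, the largest of $d$ strings wins the election, and the cells are shared out evenly. Apart from synapses of a neuron onto itself, the $d$ synapses of an orbit share no neuron. So $1-(1-p)^d$ replaces $2p-p^2$ both in Sec. A 6 and in the derivation of (B2).
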